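# On the Impact of the Sampling Schedule on the Stability of Adaptive Diffusion Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the choice of the sampling instants affects the mean-square stability of the diffusion least-mean-squares (dLMS) algorithm with tapped-delay-line regressors, without the independence assumption. For long filters and symmetric weights, the independence theory predicts that $V$ nodes tolerate a normalized step size of $2V$, whatever the sampling probability $p$. We find the true limit up to universal constants. Under random sampling it grows only as $p^{-1/2}$ until it reaches $2V$, so cooperation alone does not deliver the predicted gain. Equally spaced sampling follows the same square-root law, improved by the mixing between samples. Sampling on a Sidon set replaces $p^{-1/2}$ by $p^{-1}$, and no periodic schedule does better, up to constant factors in the step size and in the rate. On a ring, this raises the largest stable product of step size and sampling rate by a factor of order $V^{1/3}$ over sampling every node at every iteration.

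## I. Introduction

Adaptive diffusion networks estimate a common parameter vector by alternating local updates with averaging among neighbors [1]. Their cost can be lowered by *sampling* the nodes, that is, by letting each one update only at some iterations. Tiglea, Candido, and Silva [2] analyzed dLMS when each node is sampled independently with probability $p$. Among other findings, they reported that reducing $p$ can stabilize a cooperative network.

### A. Motivation

The model of [2] assumes that the current regressors are independent of the weight errors. Let $M$ be the filter length and $\alpha=\mu M$ the normalized step size, for inputs of unit variance. For a connected network with symmetric weights, first-order perturbation shows that the transition matrix of that model has spectral radius

$$1-\alpha p\,(2-\alpha/V)/M+O(M^{-2}).$$

For long filters, the predicted limit is therefore $\alpha=2V$, and sampling plays no role.

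However, the regressors in [2] come from delay lines, so two updates share input samples unless they are at least $M$ iterations apart. How much they share depends on when they occur. This suggests a question: *for a given sampling rate, when should the nodes be sampled?*

Table I gives the answer. In it, $s=1/p$, and $\gamma_n$ is the largest entry of the $n$-th power of the combination matrix.

**Table I.** Limit on $\alpha$ for long filters, up to universal constants.

| Schedule | Limit |
|---|---|
| Random | $\min\{V,\ \sqrt s/\gamma_1\}$ |
| Equally spaced | $\min\{V,\ \sqrt s/\gamma_s\}$ |
| Quadratic (Sidon) | at least $\min\{V,\ s/\gamma_{\lceil s/2\rceil}\}$ |
| Any periodic schedule | at most $\min\{V,\ s/\gamma_s\}$ |

### B. Relations with Other Works and Major Contributions

The analyses of sampled and asynchronous networks in [2], [3] rest on independence-type assumptions. For a single filter, exact expectation analysis shows that a delay line can shrink the stability region [4]–[6], but the number of equations restricts this method to a few taps. Butterweck's wave theory [7] treats long filters through the correlations between shifted regressors, a viewpoint that we also adopt. Diffusion algorithms with dependent regressors are known to be stable for small step sizes or normalized updates [8], [9]. Periodic and random schedules have been compared for partial-update LMS filters [10]. The role of rare events in LMS learning curves was pointed out in [11].

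We know of no earlier work that finds the order of the step-size limit of a sampled network with delay lines, or that optimizes it over the schedule. Our contributions are:

- Matching bounds for random and equally spaced sampling, with constants that do not depend on the network or on $p$;
- An upper bound for all periodic schedules, including those that treat the nodes differently, and an explicit schedule that attains it in the sense of Result 3. The schedule is a variant of the Sidon set of Erdős and Turán [12];
- A divergence condition valid for every $M$, which applies to part of the range predicted to be stable in the experiment of [2].

### C. Organization of the Paper and Notation

Sec. II formulates the problem, Sec. III contains the analysis, Sec. IV gives examples, and Sec. V concludes. Three lemmas are proved in the appendices.

**Notation.** We write $\|\cdot\|$ for the Euclidean or induced norm, $\|\cdot\|_F$ for the Frobenius norm, $\odot$ for the Hadamard product, $\delta_{ij}$ for the Kronecker delta, and $\mathbf b_k$ for the $k$-th column of $\mathbf I_V$. Euler's number is $\mathrm e$. The letter $c$ without subscripts denotes positive constants that may change from line to line. They may depend on $\alpha$, the network, and the schedule, but not on $M$ or on time.

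## II. Problem Formulation

Node $k$ observes $\mathbf u_k(n)=[u_k(n)\ \cdots\ u_k(n-M+1)]^{\rm T}$ and $d_k(n)=\mathbf u_k^{\rm T}(n)\mathbf w^{\rm o}+v_k(n)$, with $\mathbf w^{\rm o}\neq\mathbf 0$. Starting from $\mathbf w_k(0)=\mathbf 0$, the network runs

$$
\begin{aligned}
\boldsymbol\psi_k(n)&=\mathbf w_k(n-1)+\mu\zeta_k(n)\mathbf u_k(n)\,[d_k(n)-\mathbf u_k^{\rm T}(n)\mathbf w_k(n-1)],\\
\mathbf w_k(n)&=\textstyle\sum_i c_{ik}\boldsymbol\psi_i(n),
\end{aligned}\tag{1}
$$

where $\mu=\alpha/M$ and $\zeta_k(n)\in\{0,1\}$ indicates whether node $k$ is sampled. We assume the following.

- **A1.** The $u_k(n)$, $n\in\mathbb Z$, are independent standard Gaussian variables.
- **A2.** The $v_k(n)$ are independent, with zero mean and variances $\sigma_{v_k}^2>0$. The inputs, the noise, and the schedule are mutually independent.
- **A3.** The matrix $\mathbf C=[c_{ik}]$ is stochastic, symmetric, and positive semidefinite, and its graph is connected.

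Any symmetric rule on a connected graph satisfies A3 once $\mathbf C$ is replaced by $(\mathbf I+\mathbf C)/2$. The numbers $\gamma_n=\max_{i,k}[\mathbf C^n]_{ik}$ are nonincreasing in $n$. By A3, the maximum is attained on the diagonal, and all diagonal entries are at least $1/V$.

We consider two families of schedules. In the *random* schedule of [2], the $\zeta_k(n)$ are independent and equal to one with probability $p>0$. In a *periodic* schedule of rate $1/s$, with $s$ an integer, each $\zeta_k(\cdot)$ is a deterministic periodic sequence with mean $1/s$. The period is arbitrary and the nodes may follow different patterns.

We call a periodic schedule *$(L,g)$-Sidon* if all nodes are sampled on the same set $\mathcal T\subset\mathbb Z$ and:

1. $\mathcal T$ has period $L$, and its elements are at least $g$ apart;
2. for each $l$ not divisible by $L$, at most one $t\in\mathcal T$ per period has $t+l\in\mathcal T$.

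The *equally spaced* schedule $\mathcal T=s\mathbb Z$ is trivially $(s,s)$-Sidon. For $s\ge6$, the *quadratic* schedule samples at

$$t_i=si+(i^2\bmod P),\qquad i\in\mathbb Z,\tag{2}$$

where $P$ is the largest prime not exceeding $s/2$. It also has rate $1/s$.

Let $\widetilde{\mathbf w}_k=\mathbf w^{\rm o}-\mathbf w_k$. The network mean-square deviation is $\mathrm{NMSD}(n)=\frac1V\sum_k\mathrm E\|\widetilde{\mathbf w}_k(n)\|^2$, and we call the network *stable* if this sequence is bounded. For a fixed network and schedule, define:

- $\alpha_-$, the supremum of the $a$ such that each $\alpha\in(0,a)$ gives stability for all sufficiently large $M$;
- $\alpha_+$, the infimum of the $a$ such that each $\alpha>a$ gives instability for all sufficiently large $M$.

Clearly $\alpha_-\le\alpha_+$.

## III. Theoretical Analysis

Let $\mathbf W(n)$ and $\mathbf U(n)$ be the $V\times M$ matrices with rows $\widetilde{\mathbf w}_k^{\rm T}(n)$ and $\mathbf u_k^{\rm T}(n)$. Without noise, (1) reads

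$$\mathbf W(n)=\mathbf C^{\rm T}\big[\mathbf W(n-1)-\mu\,\mathrm{diag}(\boldsymbol\varepsilon(n))\mathbf U(n)\big],\tag{3}$$

where $\varepsilon_k(n)=\zeta_k(n)a_k(n)$ and $a_k(n)=\mathbf u_k^{\rm T}(n)\widetilde{\mathbf w}_k(n-1)$. Let $\mathcal A_{(m,n]}$ be the linear map from $\mathbf W(m)$ to $\mathbf W(n)$ defined by (3), with the norm induced by $\|\cdot\|_F$. By superposition and A2,

$$
\begin{aligned}
V\,\mathrm{NMSD}(n)={}&\mathrm E\|\mathcal A_{(0,n]}\mathbf W(0)\|_F^2\\
&+\mu^2\sum_{m=1}^n\sum_{k=1}^V\sigma_{v_k}^2\,\mathrm E\big\{\zeta_k(m)\|\mathcal A_{(m,n]}\mathbf C^{\rm T}\mathbf b_k\mathbf u_k^{\rm T}(m)\|_F^2\big\}.
\end{aligned}\tag{4}
$$

We shall twice use the following form of the Lovász local lemma [13, Lemma 5.1.1]. Suppose that each of $N$ events has probability at most $\pi$ and is mutually independent of all but at most $D\ge1$ of the others. If $4\pi D\le1$, then none of them occurs with probability at least $(1-2\pi)^N$.

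### A. Conditions for Divergence

Each term of (4) is the second moment of a polynomial in the inputs. We bound it from below using only the part of highest degree. For $h=\sum_\nu h_\nu\mathbf x^\nu$, in multi-index notation, put $\langle h\rangle^2=\sum_\nu\nu!\,h_\nu^2$.

**Lemma 1.** *Let $f$ be a polynomial of degree at most $d$ in independent standard Gaussian variables. Suppose that its homogeneous part $h$ of degree $d$ involves at most $N$ variables. Then*

$$\mathrm Ef^2\ge\langle h\rangle^2\ge\Big(\frac d{\mathrm eN}\Big)^d h(\mathbf 1)^2 .$$

*Proof.* Expand $f$ in products of monic Hermite polynomials, which are orthogonal with squared norms $\nu!$. The coefficients of total degree $d$ are the $h_\nu$, which gives the first inequality. By Cauchy–Schwarz, $h(\mathbf 1)^2\le\langle h\rangle^2\sum_{|\nu|=d}1/\nu!=\langle h\rangle^2N^d/d!$. Finally, $d!\ge(d/\mathrm e)^d$. ∎

Fix a realization of the schedule and a node $k$ with $c_{kk}>0$. Let $1\le t_0<\dots<t_J$ be consecutive sampling instants of this node, with gaps $g_i=t_i-t_{i-1}$. Let $f$ be the $(k,1)$ entry of $\mathcal A_{(t_0,t_J]}\mathbf C^{\rm T}\mathbf b_k\mathbf u_k^{\rm T}(t_0)$. By (4), the network is unstable if $\mathrm Ef^2$ is unbounded in $J$.

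Given the inputs of the other nodes, $f$ is a polynomial of degree at most $2J+1$ in those of node $k$. To reach this degree, a term must pass through every update of node $k$. Hence the part of degree $2J+1$ is

$$h=(-\mu)^Jc_{kk}\,u_k(t_J)\prod_{i=1}^J\mathbf u_k^{\rm T}(t_i)\mathbf B_i\mathbf u_k(t_{i-1}).\tag{5}$$

Here $\mathbf B_i$ maps a vector placed at node $k$ just before the combination at time $t_{i-1}$ to its contribution to $\widetilde{\mathbf w}_k(t_i-1)$. It depends only on the other nodes' inputs. If no node is sampled strictly between $t_{i-1}$ and $t_i$, then $\mathbf B_i=[\mathbf C^{g_i}]_{kk}\mathbf I$.

The polynomial $h$ involves at most $N=t_J-t_0+M$ variables. With $\beta_i=\mathbf 1^{\rm T}\mathbf B_i\mathbf 1/M$, Lemma 1 gives

$$\mathrm E\{f^2\mid\text{schedule, other inputs}\}\ge c_{kk}^2\Big(\frac{2J+1}{\mathrm eN}\Big)^{2J+1}\alpha^{2J}\prod_{i=1}^J\beta_i^2.\tag{6}$$

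*Random schedule.* With probability $p^{J+1}$, node $k$ is sampled at all of the instants $1,\dots,J+1$. Then $\beta_i=c_{kk}$ and $N=J+M$. The corresponding term of (4) thus grows at least as $[p(2\alpha c_{kk}/\mathrm e)^2]^{J}$, up to subexponential factors. For every $M$, and without using A3, the network is therefore unstable if

$$\alpha\,c_{kk}\sqrt p>\mathrm e/2\quad\text{for some }k.\tag{7}$$

*Equally spaced schedule.* Choose $k$ with $[\mathbf C^s]_{kk}=\gamma_s$, so that $\mathbf B_i=\gamma_s\mathbf I$. In terms of $y_t=u_k(t)u_k(t-s)$, we have $h=\pm c_{kk}u_k(t_J)\tilde h(\mathbf y)$, where

$$\tilde h(\mathbf y)=(\mu\gamma_s)^J\prod_{i=1}^J\ \sum_{t=t_i-M+1}^{t_i}y_t .$$

A monomial with exponents $m_t$ in $\mathbf y$ becomes a monomial with exponents $m_t+m_{t+s}$ in the inputs. This map is injective and does not decrease the product of the factorials. Neither does multiplication by $u_k(t_J)$. Applying the second inequality of Lemma 1 to $\tilde h$, we get

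$$\mathrm Ef^2\ge c_{kk}^2\langle\tilde h\rangle^2\ge c_{kk}^2\Big(\frac J{\mathrm eN}\Big)^J(\alpha\gamma_s)^{2J}.$$

Since $N/J\to s$, the network is unstable, for every $M$, if

$$\alpha\gamma_s>\sqrt{\mathrm es}.\tag{8}$$

*Arbitrary periodic schedule.* Choose $k$ in the same way, and let $\phi(g)=[\mathbf C^g]_{kk}\ge1/V$. By A3, $\phi$ is a positive mixture of exponentials, so it is log-convex in $g>0$. The mean gap is $s$. Hence $\prod_i\phi(g_i)\ge\gamma_s^J$ whenever $t_J-t_0$ is a multiple of the period.

Fix $\vartheta>0$. Let $\mathcal E$ be the event that $\|\mathbf u_j(n)\|^2\le2M$ and $|\mathbf 1^{\rm T}\mathbf u_j(n)|\le\vartheta M$ for all $j\ne k$ and $t_0<n\le t_J$. At a given $n$ these conditions fail with probability at most $\mathrm e^{-c(\vartheta)M}$, and they involve only $M$ consecutive input instants. For large $M$, the local lemma gives

$$\Pr(\mathcal E)\ge(1-2\mathrm e^{-c(\vartheta)M})^{t_J-t_0}.$$

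Now expand $\beta_i$ according to the updates of other nodes through which a term passes. The term with no updates is $\phi(g_i)$. On $\mathcal E$, a term with $r\ge1$ updates is at most $\mu^r(\vartheta M)^2(2M)^{r-1}/M=2^{r-1}\alpha^r\vartheta^2$ in modulus. The gaps are bounded, so the number of terms is bounded too, and $\beta_i\ge(1-c\vartheta^2)\phi(g_i)$.

By (6), $\mathrm Ef^2$ grows per sample by a factor of at least

$$(1-2\mathrm e^{-c(\vartheta)M})^s\Big[\frac{2\alpha(1-c\vartheta^2)\gamma_s}{\mathrm es}\Big]^2 .$$

Taking $\vartheta$ small and then $M$ large, we obtain

$$\alpha_+\le\frac{\mathrm es}{2\gamma_s}.\tag{9}$$

### B. Conditions for Stability

We now show that the network is stable for all large $M$ if $\alpha<2V$ and

$$
\begin{cases}
\alpha\gamma_1\sqrt p\le1/250&\text{for the random schedule},\\
\alpha\gamma_g/\sqrt L\le1/250&\text{for an }(L,g)\text{-Sidon schedule}.
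\end{cases}\tag{10}
$$

The idea is to measure how far the regressors are from orthogonal over a short block, and to weigh the resulting amplification against its probability.

Let $\mathbf R(n,m)=\mathbf U(n)\mathbf U^{\rm T}(m)/M$. A *block* is a set of $\ell$ consecutive instants, where $\ell$ will not depend on $M$. For $0\le l<\ell$, let $r_l$ be the maximum of $\|\mathbf R(n,n-l)-\delta_{l0}\mathbf I\|_F$ over the $n$ in the block. Define the *level* $\Lambda$ of the block as the almost surely unique positive solution of

$$\sum_{l=0}^{\ell-1}r_l^2\,\mathrm e^{-2\Lambda l}=\kappa^2\Lambda(1+\Lambda),\qquad\kappa=125.\tag{11}$$

**Lemma 2** (Appendix A). *For all $\lambda>0$, $\Pr(\Lambda>\lambda)\le N_\ell\,\mathrm e^{-26\lambda M}$, where $N_\ell=\ell^\ell5^{\ell V^2}$.*

Given $\epsilon\in(0,1]$ and $l_0\ge1$, call an instant $n$ *calm* if $\|\mathbf R(n,n-l)-\delta_{l0}\mathbf I\|_F\le\epsilon$ for $0\le l\le l_0$. Choose $\lambda_0>0$ with $\kappa\sqrt{\lambda_0(1+\lambda_0)}\,\mathrm e^{\lambda_0l_0}\le\epsilon$. By (11), if $\ell>l_0$ and $\Lambda\le\lambda_0$, every instant of the block is calm. In particular, a given instant fails to be calm with probability at most $\mathrm e^{-M/c}$ for large $M$.

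**Lemma 3** (Appendix B). *Let $\alpha\ne2V$ and $T=36M^7$. There are $\epsilon$, $l_0$, and $H\ge1$, depending only on $\alpha$ and $\mathbf C$, such that the following hold for any random or periodic schedule and all large $M$.*

*(a) If $\alpha<2V$ and all instants of an interval $\mathcal I$ are calm, then $\|\mathcal A_{\mathcal I}\|^2\le H$.*

*(b) If $\alpha<2V$ and $|\mathcal I|=T$, then $\|\mathcal A_{\mathcal I}\|^2\le c/M$ with probability at least $1-\mathrm e^{-M/c}$.*

*(c) If $\alpha>2V$, the network is unstable.*

Let $\mathrm E_\zeta$ denote expectation over the schedule with the inputs fixed, and put

$$G(\mathcal I)=\sup_{\|\mathbf W\|_F=1}\mathrm E_\zeta\|\mathcal A_{\mathcal I}\mathbf W\|_F^2 .$$

This is a function of the inputs only. It is submultiplicative over consecutive intervals, because the schedule is independent across time.

**Lemma 4** (Appendix C). *Assume (10), and take $\ell$ divisible by $L$ in the Sidon case. If $\mathcal I$ is contained in a block of level $\Lambda$, then*

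$$G(\mathcal I)\le\big[1+4\alpha\ell(1+r_0)\,\mathrm e^{5\Lambda\ell/2}\big]^2 .$$

By (11), $r_0\le\kappa(1+\Lambda)$. Since $H$ and $\lambda_0$ do not depend on $\ell$, we can fix $\ell>l_0$ so large that the bound of Lemma 4 is at most $\mathrm e^{6\Lambda\ell}/H$ whenever $\Lambda>\lambda_0$.

Cover an interval $\mathcal I$ with $|\mathcal I|\le T$ by consecutive blocks, of levels $\Lambda_j$. Put $\Lambda_j^*=\Lambda_j$ if $\Lambda_j>\lambda_0$, and $\Lambda_j^*=0$ otherwise. Each maximal run of blocks with $\Lambda_j^*=0$ contributes a factor of at most $H$, by Lemma 3(a). The number of such runs exceeds the number of remaining blocks by at most one. Therefore

$$G(\mathcal I)\le H\prod_j\mathrm e^{6\ell\Lambda_j^*}.$$

Each level depends on fewer than $M+2\ell$ consecutive input instants. Levels whose indices are congruent modulo $q=\lceil M/\ell\rceil+2$ are thus independent. For large $M$ we have $24q\ell\le25M$, and integrating the tail in Lemma 2 gives

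$$\mathrm E\,\mathrm e^{25M\Lambda_j^*}\le1+26N_\ell\mathrm e^{-\lambda_0M}.$$

Hölder's inequality over the $q$ residue classes then yields, for large $M$,

$$\mathrm EG(\mathcal I)^4\le H^4\big(1+26N_\ell\mathrm e^{-\lambda_0M}\big)^{T}\le2H^4,\tag{12}$$

because $T$ is polynomial in $M$.

Now let $|\mathcal I|=T$. The event that all its instants are calm depends only on the inputs, and its probability tends to one. By Lemma 3(a) and (b), the expectation of $G(\mathcal I)$ over this event is at most $c/M+H\mathrm e^{-M/c}$. Hence $G(\mathcal I)\to0$ in probability, uniformly in the position of $\mathcal I$. Together with (12), this gives $\mathrm EG(\mathcal I)^3\le1/8$ for large $M$.

Finally, fix such an $M$. Split $(m,n]$ into an interval $\mathcal I_0$ shorter than $T$, followed by $j=\lfloor(n-m)/T\rfloor$ intervals of length $T$. The values of $G$ on the odd-numbered intervals are independent, and so are those on the even-numbered ones. Hölder's inequality with three factors gives

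$$\mathrm E\{\|\mathbf u_k(m)\|^2G((m,n])\}\le\big(\mathrm E\{\|\mathbf u_k(m)\|^6G(\mathcal I_0)^3\}\big)^{1/3}\,2^{-j}.$$

The first factor is bounded uniformly in $m$ and $n$, by (12). The left-hand side bounds the corresponding expectation in the sum in (4), and the first term of (4) is treated in the same way. Summing over $m$ proves stability.

### C. Comparison of the Schedules

Lemma 3(c) shows that $\alpha_+\le2V$ for every schedule considered. Combining this with (7) and (10) gives the first result.

**Result 1 (Random sampling).** *Under A1–A3, for $0<p\le1$,*

$$\min\Big\{2V,\frac1{250\,\gamma_1\sqrt p}\Big\}\le\alpha_-\le\alpha_+\le\min\Big\{2V,\frac{\mathrm e}{2\gamma_1\sqrt p}\Big\}.$$

*Moreover, (7) implies instability for every filter length and every combination rule.*

The prediction $2V$ is thus exact when $p\le(500\gamma_1V)^{-2}$, and false when $p>(\mathrm e/(4\gamma_1V))^2$. Result 1 also holds for the Metropolis rule of [2] on a connected graph. Indeed, its proof needs only that $\mathbf C$ is symmetric and stochastic, that $\|\mathbf C-\mathbf 1\mathbf 1^{\rm T}/V\|<1$, and that the largest entry of $\mathbf C$ is on the diagonal.

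Using (8), and (10) with $L=g=s$, we obtain the second result.

**Result 2 (Equally spaced sampling).** *Under A1–A3, if all nodes are sampled every $s$ iterations, then*

$$\min\Big\{2V,\frac{\sqrt s}{250\,\gamma_s}\Big\}\le\alpha_-\le\alpha_+\le\min\Big\{2V,\frac{\sqrt{\mathrm es}}{\gamma_s}\Big\}.$$

It remains to examine (2). The prime $P$ is odd, and $P>s/4$ by Bertrand's postulate. The period is $L=sP>s^2/4$, and the gaps are at least $s-P+1>s/2$.

To check the Sidon property, suppose that $t_{i+a}-t_i=t_{j+b}-t_j$. Then $s|a-b|\le2(P-1)<s$, so $a=b$. Reducing modulo $P$ gives $2a(i-j)\equiv0$. Either $P$ divides $a$, and the common difference is a multiple of $L$, or $i\equiv j\pmod P$. The schedule is therefore $(sP,\lceil s/2\rceil)$-Sidon, and (9) and (10) give the main result.

**Result 3 (Optimal order of the step size).** *Under A1–A3, every periodic schedule of rate $1/s$ satisfies*

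$$\alpha_+\le\min\Big\{2V,\frac{\mathrm es}{2\gamma_s}\Big\}.$$

*For $s\ge6$, the quadratic schedule (2), which has the same rate, satisfies*

$$\alpha_-\ge\min\Big\{2V,\frac s{500\,\gamma_{\lceil s/2\rceil}}\Big\}.$$

*In particular, for $s\ge3$ and on every such network, the quadratic schedule of rate $1/(2s)$ comes within a factor $340$ of every periodic schedule of rate $1/s$.*

The three laws can be interpreted as follows. Random sampling occasionally updates one node many times in a row, before its neighbors can dilute its error. Equal spacing prevents this, but a chance correlation at the single lag $s$ then couples every update to the next. In the quadratic schedule, a correlation at one lag shorter than the period couples at most one pair of updates per period. Sustained growth then requires a much less likely input.

## IV. Computational Cost and Examples

All schedules of rate $1/s$ need the same average number of multiplications, namely the one computed in [2] with $p=1/s$. The differences in Table I therefore come at no extra cost in multiplications.

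### A. Rings and Tori

Consider a ring or a square two-dimensional torus, with $c_{kk}=1/2$ and equal weights on the neighbors. The standard estimates for lazy random walks show that $\gamma_n$ has order $\max\{n^{-1/2},1/V\}$ on the ring and $\max\{n^{-1},1/V\}$ on the torus. Results 1–3 then give Table II.

**Table II.** Order of the limit on $\alpha$, and of the largest stable $\alpha p$ over all rates.

| Schedule | Ring: $\alpha$ | Ring: $\alpha p$ | Torus: $\alpha$ | Torus: $\alpha p$ |
|---|---|---|---|---|
| Full sampling | $1$ | $1$ | $1$ | $1$ |
| Random | $\min\{V,s^{1/2}\}$ | $1$ | $\min\{V,s^{1/2}\}$ | $1$ |
| Equally spaced | $\min\{V,s\}$ | $1$ | $\min\{V,s^{3/2}\}$ | $V^{1/3}$ |
| Quadratic | $\min\{V,s^{3/2}\}$ | $V^{1/3}$ | $\min\{V,s^2\}$ | $V^{1/2}$ |

No periodic schedule improves on the orders in the last row. The product $\alpha p$ is of interest because $\mu p$ governs the convergence rate in the model of [2]. Our theorems concern how large it can be made without losing stability; we do not derive a learning curve.

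### B. The Stability Experiment of [2]

That experiment uses $M=100$ and $\mu=0.1$, so $\alpha=10$. With Uniform weights, the model of [2] predicts stability for $p$ up to about $0.71$.

The operation counts tabulated there imply $V=20$ and neighborhood sizes that add up to $104$. Some node therefore has at most five members in its neighborhood, so $c_{kk}\ge1/5$. By (7), with delay-line regressors the NMSD is unbounded for every $p>\mathrm e^2/16\approx0.462$.

This does not contradict the simulations of [2], which count the realizations that overflow. A second moment can diverge because of inputs too rare to appear in a thousand runs.

## V. Conclusions

With delay-line regressors, the step-size limit of a diffusion network depends on the differences between the sampling instants as well as on their density. Random and equally spaced schedules gain a factor $p^{-1/2}$, while a Sidon schedule gains $p^{-1}$, the best order among periodic schedules. The constants were not optimized, and the stability statements require $M$ to be large for a fixed network and schedule. Sharp constants, colored inputs, and data-dependent schedules remain open.

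## Appendix A: Proof of Lemma 2

If $\Lambda>\lambda$, there are instants $n_0,\dots,n_{\ell-1}$ in the block for which the vector

$$\mathbf y=\big(\mathrm e^{-\lambda l}[\mathbf R(n_l,n_l-l)-\delta_{l0}\mathbf I]\big)_{l<\ell}\in\mathbb R^{\ell V^2}$$

has norm greater than $\kappa\sqrt{\lambda(1+\lambda)}$. Take a $1/2$-net of the unit sphere with at most $5^{\ell V^2}$ points. Some point $(\mathbf A_l)$ of the net has inner product with $\mathbf y$ greater than $62.5\sqrt{\lambda(1+\lambda)}$. There are at most $N_\ell$ choices of the instants and the point, so it suffices to treat one choice.

Let $\mathbf x_t=[u_1(t)\ \cdots\ u_V(t)]^{\rm T}$. The inner product equals $\mathbf x^{\rm T}\mathbf Q\mathbf x-\mathrm{Tr}\,\mathbf Q$, where

$$\mathbf x^{\rm T}\mathbf Q\mathbf x=\frac1M\sum_l\mathrm e^{-\lambda l}\sum_{t=n_l-M+1}^{n_l}\mathbf x_t^{\rm T}\mathbf A_l\mathbf x_{t-l}.$$

Different values of $l$ occupy different block diagonals of $\mathbf Q$. Since $\sum_l\|\mathbf A_l\|_F^2=1$,

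$$\|\mathbf Q\|_F\le M^{-1/2},\qquad\|\mathbf Q\|\le\frac1M\sum_l\mathrm e^{-\lambda l}\|\mathbf A_l\|_F\le\frac1M\sqrt{\frac{1+\lambda}\lambda}.$$

Symmetrizing $\mathbf Q$ preserves both bounds. For symmetric $\mathbf Q$, diagonalization shows that the cumulant generating function of the centered form is at most $\theta^2\|\mathbf Q\|_F^2/(1-2\theta\|\mathbf Q\|)$ for $0<\theta<1/(2\|\mathbf Q\|)$. As in [14, Lemma 1], this implies

$$\Pr\big(\mathbf x^{\rm T}\mathbf Q\mathbf x-\mathrm{Tr}\,\mathbf Q>2\|\mathbf Q\|_F\sqrt z+2\|\mathbf Q\|z\big)\le\mathrm e^{-z}.$$

For $z=26\lambda M$, the threshold is at most $(2\sqrt{26}+52)\sqrt{\lambda(1+\lambda)}<62.5\sqrt{\lambda(1+\lambda)}$. ∎

## Appendix B: Proof of Lemma 3

We apply the energy-conservation argument [1] to the network average. Let $\mathbf D=\mathbf C-\mathbf 1\mathbf 1^{\rm T}/V$, $\xi=\|\mathbf D\|<1$, and $\eta=|2-\alpha/V|/2$. Choose $\epsilon$ and $l_0$ so that

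$$\frac{\alpha\epsilon}V+\frac{2\alpha(\epsilon+2V\xi^{l_0})}{1-\xi}\le\eta.\tag{13}$$

Place the start of the interval at time $0$, and assume that its instants are calm. Then $\|\mathbf u_k(n)\|^2\le2M$ and $\|\mathbf R(n,m)\|_F\le2V$ throughout. Define

$$\bar{\mathbf w}=\mathbf W^{\rm T}\mathbf 1/V,\qquad\boldsymbol\Delta=\mathbf W-\mathbf 1\bar{\mathbf w}^{\rm T},\qquad S(n)=\mu\sum_{m=1}^n\|\boldsymbol\varepsilon(m)\|^2,$$

so that $\|\mathbf W\|_F^2=V\|\bar{\mathbf w}\|^2+\|\boldsymbol\Delta\|_F^2$. By (3),

$$
\begin{aligned}
\bar{\mathbf w}(n)&=\bar{\mathbf w}(n-1)-\tfrac\mu V\mathbf U^{\rm T}(n)\boldsymbol\varepsilon(n),\\
\boldsymbol\Delta(n)&=\mathbf D\big[\boldsymbol\Delta(n-1)-\mu\,\mathrm{diag}(\boldsymbol\varepsilon(n))\mathbf U(n)\big].
\end{aligned}\tag{14}
$$

Iterating the second equation and applying Cauchy–Schwarz gives, for $m\le n$,

$$\|\boldsymbol\Delta(n)\|_F\le\xi^{n-m}\|\boldsymbol\Delta(m)\|_F+c\sqrt{S(n)-S(m)}.\tag{15}$$

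*Energy balance.* Let $\mathbf z(n)=\mathbf a(n)-\mathbf U(n)\bar{\mathbf w}(n-1)$. Since $\boldsymbol\varepsilon^{\rm T}\mathbf a=\|\boldsymbol\varepsilon\|^2$, the first equation in (14) gives

$$V\|\bar{\mathbf w}(n)\|^2-V\|\bar{\mathbf w}(n-1)\|^2=-2\mu\|\boldsymbol\varepsilon\|^2+2\mu\boldsymbol\varepsilon^{\rm T}\mathbf z+\frac{\mu\alpha}V\boldsymbol\varepsilon^{\rm T}\mathbf R(n,n)\boldsymbol\varepsilon,$$

with $\boldsymbol\varepsilon$ and $\mathbf z$ evaluated at time $n$. The second equation gives

$$\mathbf z(n)=\mathbf z^0(n)-\alpha\sum_{m=1}^{n-1}[\mathbf D^{n-m}\odot\mathbf R(n,m)]\,\boldsymbol\varepsilon(m),$$

where $\mu\|\mathbf z^0(n)\|^2\le2\alpha\xi^{2n-2}\|\boldsymbol\Delta(0)\|_F^2$. The matrix in brackets, at lag $l$, has norm at most $\epsilon\xi^l$ if $l\le l_0$, and at most $2V\xi^l$ otherwise. Summing over time and using Young's convolution inequality and (13), we obtain

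$$\Big|V\|\bar{\mathbf w}(n)\|^2-V\|\bar{\mathbf w}(0)\|^2+\Big(2-\frac\alpha V\Big)S(n)\Big|\le\eta S(n)+c\|\boldsymbol\Delta(0)\|_F\sqrt{S(n)}.\tag{16}$$

*Part (a).* Here $2-\alpha/V=2\eta$, so (16) bounds both $S(n)$ and $\|\bar{\mathbf w}(n)\|^2$ by $c\|\mathbf W(0)\|_F^2$. Together with (15), this proves (a). The constants so far depend only on $\alpha$ and $\mathbf C$.

*Excitation.* Divide time into *frames* of length $F=18M^2$. Call a frame *regular* if its instants are calm and

$$\sum_{n\in\text{frame}}\zeta_1(n)\mathbf u_1(n)\mathbf u_1^{\rm T}(n)\succeq M\mathbf I.\tag{17}$$

Cut a frame into $18M$ pieces of length $M$ and keep every other piece. For large $M$, each kept piece contains a sampling instant of node 1, except on an event of exponentially small probability. Given the schedule, one such instant from each kept piece yields $9M$ independent standard Gaussian regressors.

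An $N\times M$ standard Gaussian matrix has smallest singular value at least $\sqrt N-\sqrt M-t$ with probability at least $1-\mathrm e^{-t^2/2}$ [15, Thm. II.13]. Taking $N=9M$ and $t=\sqrt M$ gives (17). Hence a frame is irregular with probability at most $\mathrm e^{-M/c}$.

Suppose that all frames up to time $m+F$ are regular, where $m$ is a positive multiple of $F$. Put

$$Y=S(m+F)-S(m-F)+\xi^{2F}\|\boldsymbol\Delta(m-F)\|_F^2 .$$

For $m<n\le m+F$, (15) gives $\|\boldsymbol\Delta(n-1)\|_F^2\le cY$, and (14) gives $\|\bar{\mathbf w}(n-1)-\bar{\mathbf w}(m)\|^2\le cFY$. Thus $\|\widetilde{\mathbf w}_1(n-1)-\bar{\mathbf w}(m)\|^2\le cFY$. By (17), with sums over this frame,

$$M\|\bar{\mathbf w}(m)\|^2\le\sum_n\zeta_1(n)[\mathbf u_1^{\rm T}(n)\bar{\mathbf w}(m)]^2\le2\sum_n\varepsilon_1^2(n)+cMF^2Y\le cMF^2Y.$$

Consequently,

$$\|\mathbf W(m)\|_F^2\le cM^4Y.\tag{18}$$

*Part (b).* An interval of length $T$ consists of $M^5$ pairs of frames, all regular with probability at least $1-\mathrm e^{-M/c}$. On this event $S(T)\le c\|\mathbf W(0)\|_F^2$. For large $M$, the midpoint $m$ of some pair therefore has $Y\le cM^{-5}\|\mathbf W(0)\|_F^2$. Apply (18) at $m$, and then part (a) on $(m,T]$.

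*Part (c).* The initial condition of (1) has $\boldsymbol\Delta(0)=\mathbf 0$. Suppose that the first $2j$ frames are regular, and put $X(n)=V\|\mathbf w^{\rm o}\|^2+\eta S(n)$. By (16), $X(n)\le\|\mathbf W(n)\|_F^2$. By (15), $\|\boldsymbol\Delta(m-F)\|_F^2\le cX(m)$.

Since $M^4\xi^{2F}\to0$, (18) implies $X(m)\le cM^4[X(m+F)-X(m-F)]$ for large $M$. As $X$ is nondecreasing, it follows that

$$X(2jF)\ge\big(1+1/(cM^4)\big)^jX(0).$$

The regularity of a frame is independent of all frames except the two adjacent ones. By the local lemma, the first term of (4) at time $2jF$ is at least

$$\Big[(1-2\mathrm e^{-M/c})^2\big(1+1/(cM^4)\big)\Big]^jV\|\mathbf w^{\rm o}\|^2 .$$

For large $M$, this tends to infinity with $j$. ∎

## Appendix C: Proof of Lemma 4

Write $\mathcal I=(0,\ell']$ with $\ell'\le\ell$. Let $\|\mathbf W(0)\|_F=1$, and put $\omega=\alpha(1+r_0)$, so that $\mu\|\mathbf u_k(n)\|^2\le\omega$. Iterating (3) gives

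$$\mathbf a(n)=\mathbf f(n)-\alpha\sum_{m=1}^{n-1}[\mathbf C^{n-m}\odot\mathbf R(n,m)]\,\boldsymbol\varepsilon(m),$$

where $\mathbf f(n)$ does not depend on the schedule and $\mu\|\mathbf f(n)\|^2\le\omega$. Multiply the vectors at time $n$ by $\sqrt\mu\,\mathrm e^{-2\Lambda n}$, stack them, and mark the results with a hat. Then

$$\hat{\mathbf a}=\hat{\mathbf f}-\mathbf K\hat{\boldsymbol\varepsilon},\qquad\hat{\boldsymbol\varepsilon}=\mathbf Z\hat{\mathbf a},\qquad\|\hat{\mathbf f}\|\le\sqrt{\omega\ell},$$

where $\mathbf Z$ is the diagonal matrix of the $\zeta_k(n)$. The matrix $\mathbf K$ is strictly lower triangular. Its $V\times V$ submatrices at lag $l$ have Frobenius norm at most $\alpha\gamma_l\rho_l$, with $\rho_l=r_l\mathrm e^{-2\Lambda l}$ for $l<\ell$ and $\rho_l=0$ otherwise.

For every integer $L\ge1$ we have $\mathrm e^{2\Lambda L}-1\ge2L\Lambda(1+\Lambda)$. Together with (11) and Cauchy–Schwarz, this gives

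$$
\begin{aligned}
\sum_{l\ge1}\rho_l^2&\le\kappa^2\Lambda(1+\Lambda)\mathrm e^{-2\Lambda}\le\kappa^2\min\{\Lambda,\tfrac12\},\\
\sum_{i\ge1}\rho_{iL}&\le\kappa\sqrt{\frac{\Lambda(1+\Lambda)}{\mathrm e^{2\Lambda L}-1}}\le\frac\kappa{\sqrt{2L}}.
\end{aligned}\tag{19}
$$

We claim that

$$(\mathrm E_\zeta\|\hat{\boldsymbol\varepsilon}\|^2)^{1/2}\le4\mathrm e^{\Lambda\ell/2}\|\hat{\mathbf f}\|.\tag{20}$$

*Random schedule.* Write $\hat{\mathbf a}=\hat{\mathbf f}-p\mathbf K\hat{\mathbf a}-\mathbf K(\mathbf Z-p\mathbf I)\hat{\mathbf a}$. By (10) and (19) with $L=1$, we have $\|p\mathbf K\|\le p\alpha\gamma_1\kappa/\sqrt2\le1/\sqrt8$.

The entries of $(\mathbf Z-p\mathbf I)\hat{\mathbf a}$ are orthogonal under $\mathrm E_\zeta$, because $\mathbf a(n)$ depends only on earlier sampling decisions. Each column of $\mathbf K$ has squared norm at most $\alpha^2\gamma_1^2\kappa^2/2\le1/(8p)$. Therefore

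$$\mathrm E_\zeta\|\mathbf K(\mathbf Z-p\mathbf I)\hat{\mathbf a}\|^2\le\tfrac18\mathrm E_\zeta\|\hat{\mathbf a}\|^2 .$$

The triangle inequality gives $(\mathrm E_\zeta\|\hat{\mathbf a}\|^2)^{1/2}\le\|\hat{\mathbf f}\|/(1-1/\sqrt2)$, which implies (20).

*Sidon schedule.* Here $(\mathbf I+\mathbf{ZKZ})\hat{\boldsymbol\varepsilon}=\mathbf Z\hat{\mathbf f}$, and only lags $l\ge g$ occur in $\mathbf{ZKZ}$. Write $\mathbf{ZKZ}=\mathbf K_1+\mathbf K_2$, where $\mathbf K_1$ contains the lags divisible by $L$. By the Sidon property, every other lag occurs at most $\ell/L$ times. Hence (10) and (19) give

$$\|\mathbf K_1\|\le\frac{\alpha\gamma_g\kappa}{\sqrt{2L}}\le\frac12,\qquad\|\mathbf K_2\|_F^2\le\frac\ell L\,\alpha^2\gamma_g^2\kappa^2\Lambda\le\frac{\Lambda\ell}4 .$$

The matrix $\mathbf N=(\mathbf I+\mathbf K_1)^{-1}\mathbf K_2$ is strictly lower triangular, with $\|\mathbf N\|_F^2\le\Lambda\ell$. We use Carleman's inequality,

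$$\|(\mathbf I+\mathbf N)^{-1}\|^2\le\exp(1+\|\mathbf N\|_F^2).$$

To verify it, let $x_1\ge\dots\ge x_d$ be the squared singular values of $\mathbf I+\mathbf N$. Their product is one, and $\sum_i(x_i-1)=\|\mathbf N\|_F^2$. Thus $1/x_d=\prod_{i<d}x_i\le\exp\sum_{i<d}(x_i-1)\le\exp(1+\|\mathbf N\|_F^2)$.

Since $\mathbf I+\mathbf K_1+\mathbf K_2=(\mathbf I+\mathbf K_1)(\mathbf I+\mathbf N)$, its inverse has norm at most $2\mathrm e^{(1+\Lambda\ell)/2}$. This proves (20).

Finally, (3) gives

$$\|\mathbf W(\ell')\|_F\le1+\sqrt\omega\sum_{m}\sqrt\mu\,\|\boldsymbol\varepsilon(m)\|\le1+\sqrt{\omega\ell}\;\mathrm e^{2\Lambda\ell}\|\hat{\boldsymbol\varepsilon}\|.$$

Taking the root mean square over the schedule and using (20) completes the proof. ∎
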